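# Can Replications Tell Us How Many Findings Have the Right Sign?

Claude

*Autonomous unpublished manuscript*

*A low replication rate may mean that findings are wrong or that replications are too small. I give a replication design that separates the two, in a normal model with known variance and continuous monitoring. After a first look and a randomized decision to continue, a replication stops when its absolute $t$-ratio reaches $b\approx1.307$. An explicit score is then exactly unbiased for the sign of every nonzero true effect, whatever publication bias or p-hacking produced the original result. When true effects have a regular density near zero, with value $\lambda>0$, a capped version estimates the share of findings with the right sign from a total sample $B$ with local worst-case error asymptotic to $b\lambda\log B/(2\sqrt B)$. No design improves on this, even in the constant, and every design that matches it spends almost all of its budget on replications ending near $|t|=1.307$. Under the common power rule, the same error is at least of order $1/\log B$.*

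Large-scale replication projects are run to find out how many published findings are right. What they report is how many are significant a second time: 61% in experimental economics (Camerer et al. 2016) and 36% in psychology (Open Science Collaboration 2015). Vu (2022, 2024) shows how hard these numbers are to read. The replication rate does not respond to the suppression of null results. Under the common power rule, which treats the original estimate as the true effect, it is expected to miss a high power target even when nothing is wrong with the original studies. His analysis leaves open what a replication project should do instead.

This article answers that question for two quantities in his analysis. The first is the share of findings whose true effect has the reported sign. The second is the coverage of published confidence intervals, which he recommends as a measure of publication bias. I assume that replications are unbiased and normal with known variance, that they can be monitored as data arrive, and that each is at least as large as its original. I do not model how original results were produced or selected.

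The first result is that a better power calculation cannot solve the problem. Consider a literature in which true effects have a regular density $\lambda>0$ at zero (Definition 2), and measure accuracy by the worst root mean squared error over nearby literatures. With a total sample $B$, the common power rule leaves an error of order at least $1/\log B$, however its data are analyzed. Any rule that fixes sample sizes in advance leaves an error of order at least $B^{-1/3}$.

The second result is a stopping rule with an exactly unbiased score. The score has expectation $+1$ when the finding has the right sign and $-1$ when it has the wrong sign, however small the effect. If the true effect is $\mu\ne0$ original standard errors, the expected sample size is at most $1+1.80/|\mu|$ times the original. Power calculations, by comparison, call for a sample proportional to $1/\mu^2$.

The main result is that a capped version of this rule is asymptotically optimal at every regular literature. Its error is asymptotic to $b\lambda\log B/(2\sqrt B)$, where $b=1.3069\ldots$ is also its stopping threshold. The matching lower bound covers designs that choose which findings to replicate, switch between them, and learn across them. The threshold is also necessary: every optimal design spends almost all of its budget on replications whose final absolute $t$-ratio is close to $b$. The replication rate counts all of these as failures.

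This article contributes to the literature on the measurement of replicability. Sign errors are emphasized by Gelman and Carlin (2014). Andrews and Kasy (2019), Hung and Fithian (2020), Faridani (2024), Chen et al. (2025), and Vu and Faridani (2026) learn about true effects through a model of selective publication, which the present design does not need. Anderson and Maxwell (2017), Micheloud and Held (2022), and van Zwet and Goodman (2022) improve power calculations for a single replication, whereas the goal here is to measure a literature.

The closest mathematical work concerns nested simulation (Gordy and Juneja 2010; Broadie, Du, and Moallemi 2011). In particular, Giles and Haji-Ali (2019) attain the rate $\log B/\sqrt B$ by adaptive multilevel Monte Carlo, without assuming normal errors. That upper rate is theirs. To my knowledge, the matching lower bound, the exact constant, the rule that attains it, and the necessity of its threshold are new. Lee and Valiant (2021) use stopped random walks to estimate a share of biased coins. They assume a known gap around the threshold and obtain optimality up to constants. Wang et al. (2022) study quantiles in the Gaussian model. They report a slower optimal adaptive rate, $B^{-2/5}$, which is hard to reconcile with the upper bound of Giles and Haji-Ali. Nothing here relies on it.

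Several ingredients are classical. Square-root boundaries were studied by Breiman (1967), Shepp (1967), and Ferebee (1982). The number $b$ appears in the martingale inequalities of Davis (1976) and in online learning (Harvey et al. 2020). The general idea of removing bias by randomizing effort is developed in Rhee and Glynn (2015).

## I. Simple Example

Consider two literatures in which every published $t$-ratio is 1.96. Let $\mu$ be the true effect in units of the original standard error. In Literature 1, every finding has $\mu=1.185$. In Literature 2, half have $\mu=4$ and half have $\mu=-1$. With 90% intended power, the common power rule makes each replication 2.74 times as large as its original. The replication probability is then $\Phi(1.654\mu-1.96)$.

**Table 1. Two Literatures with the Same Replication Rate**

| | Literature 1 | Literature 2 |
|---|:-:|:-:|
| Share with the right sign | 1.00 | 0.50 |
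| *Common power rule* | | |
| Expected replication rate | 0.50 | 0.50 |
| Sample size | 2.74 | 2.74 |
| *Stopping rule of this article* | | |
| Expected estimate of the share | 1.00 | 0.50 |
| Expected sample size | $\le2.52$ | $\le2.13$ |

*Notes:* Sample sizes are multiples of the original. The last two rows follow from Proposition 2, without a cap.

The replication rate cannot tell these literatures apart. To see what could, suppose the replicator knew $|\mu|$ but not its sign. The replication estimate multiplied by the sample size $T$ has mean $\mu T$. If $T$ is proportional to $1/|\mu|$, the magnitude cancels and only the sign remains.

A stopping rule can produce this cancellation without knowledge of $|\mu|$. When the effect is zero, the chance that the $t$-ratio stays between $\pm1.307$ up to sample size $t$ decays like $t^{-1/2}$. A small effect becomes visible near $t=1/\mu^2$. The expected sample size should therefore be about $\int_0^{1/\mu^2}t^{-1/2}dt$, which is proportional to $1/|\mu|$. The next section turns this intuition into an identity.

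## II. General Case

### *A. Model of Large-Scale Replication Studies*

The model has three stages.

1. **Published findings.** A finding has original estimate $X\neq0$, standard error $\Sigma$, and true effect $\Theta$. Its *record* $O$ contains $X$, $\Sigma$, and anything else observable. Let $\mu=\operatorname{sign}(X)\Theta/\Sigma$, so that the finding has the right sign when $\mu>0$. A *literature* is any distribution $P$ of $(O,\mu)$, and findings are independent draws from it.

2. **Replication data.** Let $t$ be the replication sample size as a multiple of the original. The cumulative data are
$$Y(t)=\mu t+W(t),$$
where $W$ is a standard Brownian motion, independent of everything else. The estimate of $\mu$ is $Y(t)/t$ and the $t$-ratio is $Z(t)=Y(t)/\sqrt t$.

3. **Sampling.** Replicators choose sample sizes and then report an estimate.

At any fixed sample size, Stage 2 is the replication model in Vu (2022). Stage 1 contains his model of selective publication and also allows arbitrary p-hacking. The target is
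$$\psi(P)=P(\mu>0)+\tfrac12P(\mu=0).$$
This is the share of findings with the right sign, with exact nulls counted as one half.

**Definition 1** (Designs and power rules). *A design with budget $B$ observes, at no cost, a randomization device $U$ and the records of any fixed number $n$ of findings. It chooses sample sizes $T_i\in\{0\}\cup[1,\infty)$ with $\sum_iT_i\le B$. It cannot look ahead: for every $\mathbf t=(t_1,\dots,t_n)$, the event $\{T_i\le t_i\text{ for all }i\}$ belongs to*
$$\mathcal F_{\mathbf t}=\sigma\big(U,\ O_i,\ Y_i(v):v\le t_i,\ i\le n\big).$$
*An estimator $\hat\psi$ is any function of the data observed. A power rule is a design whose sample sizes depend only on $U$ and the records.*

With intended power $1-\beta$, the common power rule sets $T=(1.96-\Phi^{-1}(\beta))^2\Sigma^2/X^2$, which I raise to one if it is smaller. These sample sizes are bounded when the findings are significant.

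The unbiasedness and finite-budget results below hold for all literatures. The comparisons between designs use the following condition.

**Definition 2** (Regular literature). *A literature $P$ is regular if, for some $r_0>0$, the distribution of $\mu$ given $O$ has a continuous density $f(u\mid O)$ on $[-r_0,r_0]$, with*
$$E\Big[\max_{|u|\le r_0}f(u\mid O)\Big]<\infty\qquad\text{and}\qquad\lambda=E\,f(0\mid O)>0.$$

Thus $\lambda$ is the density of $\mu$ at zero. For example, take the selective publication model with $O=(X,\Sigma)$. It is regular if the latent $\Theta$ is independent of $\Sigma$, its density is bounded, continuous and positive at zero, and $\Sigma$ has a finite mean.

For $\delta\in(0,1)$, the *local error* of a design and estimator is
$$\mathcal R_B(\delta)=\sup_{Q:\ |dQ/dP-1|\le\delta}\Big(E_Q\big[(\hat\psi-\psi(Q))^2\big]\Big)^{1/2}.$$
The nearby literatures $Q$ need not be smooth or obey any publication model. The criterion therefore describes a replicator who is unwilling to rely on such restrictions.

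Appendix A collects properties of the special functions used below. Proofs omitted from the text are in Appendix B.

### *B. The Limits of Power Rules*

**Proposition 1** (Power rules learn slowly). *Let $P$ be regular, and fix $\delta\in(0,1)$ and $\bar t<\infty$. There is a $c>0$ such that, for all large $B$ and every estimator:*

*(a) every power rule with sample sizes at most $\bar t$ has $\mathcal R_B(\delta)\ge c/\log B$;*

*(b) every power rule has $\mathcal R_B(\delta)\ge cB^{-1/3}$.*

Part (a) covers the common power rule at any fixed intended power, so replacing the replication rate with another statistic of the same data does little. Part (b) covers rules that shrink the original estimate, randomize the sample size, or raise intended power as the budget grows.

### *C. An Unbiased Stopping Rule*

Define
$$w(z)=e^{z^2/2}-z\int_0^ze^{v^2/2}dv.$$
This even function decreases from $w(0)=1$ and has one positive zero, $b=1.3069\ldots$. Write $w_+=\max(w,0)$, and let
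$$A=\int_0^be^{v^2/2}dv\approx1.797,\qquad g(z)=\frac{\operatorname{sign}(z)}{A}\int_0^{\min(|z|,b)}e^{v^2/2}dv.$$

**Definition 3** (Sign rule). *Collect a sample of the original size. Continue with probability $w_+(Z(1))$, and otherwise stop. After continuing, stop as soon as $|Z(t)|=b$. Call the resulting sample size $S$. With a cap $K\in[1,\infty]$, the sample size is $T=\min(S,K)$ and the score is*
$$\xi=g(Z(1))+\frac{Y(S)}{A}\,\mathbf 1\{1<S<K\}.$$

A replication with $|Z(1)|\ge b$ stops at once and scores $\pm1$. One with $Z(1)=1$ earns partial credit of 0.66 and continues with probability 0.45. If it later reaches the threshold, it adds $\pm0.727\sqrt S$.

Let $N$ be standard normal with density $\phi$, and put $\Gamma(x)=E\,g(x+N)$. This function is odd and increases from $-1$ to $1$.

**Proposition 2** (The sign rule is unbiased). *Without a cap, for every $\mu\ne0$,*
$$E_\mu\xi=\operatorname{sign}(\mu)\qquad\text{and}\qquad E_\mu T\le1+\frac{A}{|\mu|}.$$
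*With a finite cap $K$, for every $\mu$,*
$$E_\mu\xi=\Gamma(\mu\sqrt K)\qquad\text{and}\qquad E_\mu T\le1+\min\Big\{\frac A{|\mu|},\,2\sqrt K\Big\}.$$
*In both cases $|\xi|\le1+(b/A)\sqrt T$.*

*Proof.* The last claim follows from the definition. For the others, first take $\mu=0$. Then $V(u)=Z(e^u)$, $u\ge0$, is a stationary Ornstein–Uhlenbeck process with drift $-V/2$ and unit diffusion. Since $w''-zw'=-w$, Itô's formula shows that $e^{u/2}w(V(u))$ is a local martingale. Let $I_u$ be the indicator that $|V|<b$ throughout $[0,u]$. Because $w(\pm b)=0$, optional stopping gives
$$E\big[w_+(V(u))I_u\mid V(0)\big]=e^{-u/2}w_+(V(0)).$$
Reversing time on $[0,u]$ changes neither the distribution of $V$ nor $I_u$. We may therefore exchange $V(0)$ and $V(u)$. With $t=e^u$, this yields
$$\Pr(S>t\mid Y(t))=t^{-1/2}w_+(Z(t)),\qquad t\ge1.\tag{1}$$
Given $Y(t)$, the earlier path is a Brownian bridge whatever the drift. Hence (1) holds for every $\mu$, and
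$$E_\mu T=1+\int_1^Kt^{-1/2}E\,w_+(\mu\sqrt t+N)\,dt.$$
The integral is at most $2\sqrt K$. Substituting $x=|\mu|\sqrt t$ shows that it is also at most
$$\frac2{|\mu|}\int_0^\infty E\,w_+(x+N)\,dx=\frac1{|\mu|}\int_{-b}^bw(z)\,dz=\frac A{|\mu|},$$
where the last step is Lemma 1.2.

When $\mu=0$, equation (1) and Lemma 1.2 show that $S$ has density $t^{-3/2}/(b\sqrt{2\pi})$ on $(1,\infty)$. By symmetry it is split equally between the two boundaries. Under drift $\mu$, Wald's likelihood ratio identity multiplies these two parts by $\exp(\pm\mu b\sqrt t-\mu^2t/2)$. Therefore
$$E_\mu\big[Y(S)\mathbf 1\{1<S<K\}\big]=\int_1^K\phi(\mu\sqrt t)\sinh(b\mu\sqrt t)\,\frac{dt}t.\tag{2}$$
On the other hand,
$$\Gamma'(x)=\frac1A\int_{-b}^be^{v^2/2}\phi(v-x)\,dv=\frac{2\phi(x)\sinh(bx)}{Ax}.$$
The integrand in (2) is thus the derivative of $A\,\Gamma(\mu\sqrt t)$ with respect to $t$. Adding $E_\mu g(Z(1))=\Gamma(\mu)$ gives $E_\mu\xi=\Gamma(\mu\sqrt K)$. When $K=\infty$ and $\mu\ne0$, the score is integrable because $E_\mu T<\infty$, and its mean is $\operatorname{sign}(\mu)$. $\square$

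The capped score has the same mean as $g(Z(K))$, a statistic from a replication $K$ times the original size. Its expected cost, however, is at most $1+2\sqrt K$.

A project with a fixed budget can use the rule as follows. The *sign design* applies it, with cap $K$, to one finding after another until the budget runs out. No replication is started with less than one unit remaining, and an unfinished replication is discarded. If $M$ replications are completed, the estimate is
$$\hat\psi=\frac12+\frac1{2M}\sum_{i=1}^M\xi_i.$$

**Proposition 3** (Accuracy at any budget). *Let $P$ be any literature, let $1\le K<B/3$, and put $\tau=1+E_P\min\{A/|\mu|,2\sqrt K\}$. The sign design satisfies*
$$\Big(E_P\big[(\hat\psi-\psi)^2\big]\Big)^{1/2}\le\frac{\sqrt\tau+b\tau/A}{2\sqrt{B-3K}}+\frac12E_P\Big[\min\Big\{1,\frac3{K\mu^2}\Big\}\mathbf 1\{\mu\ne0\}\Big].\tag{3}$$
*The usual squared standard error of $\hat\psi$ is unbiased for its variance.*

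The first term bounds the standard deviation. The second bounds the bias, all of which comes from the cap.

### *D. Optimality*

We can now state the main result.

**Proposition 4** (The sign design is asymptotically optimal). *Let $P$ be regular and $\delta\in(0,1)$. Every sequence of designs and estimators satisfies*
$$\liminf_{B\to\infty}\frac{\sqrt B}{\log B}\,\mathcal R_B(\delta)\ \ge\ \frac{b\lambda}2.$$
*The sign design with cap $K=B/\log B$ satisfies*
$$\limsup_{B\to\infty}\frac{\sqrt B}{\log B}\,\mathcal R_B(\delta)\ \le\ (1+\delta)\frac{b\lambda}2.$$

Letting $\delta\downarrow0$, the budget needed for error $e$ is asymptotic to $b^2\lambda^2e^{-2}\log^2(1/e)$ as $e\to0$. The lower bound applies even to designs tailored to $P$. The sign design attains it without knowing $P$ or $\lambda$.

The reason that $b$ appears in both bounds is as follows. The hardest change to detect tilts the density of true effects in proportion to $1/\mu$. A replication ending with sample size $T$ and $t$-ratio $z$ supplies information of about $T\,D(z)^2$ on this tilt, where
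$$D(z)=e^{-z^2/2}\int_0^ze^{v^2/2}dv$$
is a rescaled Dawson function. Its maximum is $1/b$, attained at $z=b$. The argument also restricts what any optimal design can look like.

Call a sequence of designs and estimators *optimal at $P$* if
$$\lim_{\delta\downarrow0}\limsup_{B\to\infty}\frac{\sqrt B}{\log B}\mathcal R_B(\delta)=\frac{b\lambda}2.$$
Write $Z_i=Z_i(T_i)$ for the final $t$-ratio, with $Z_i=0$ if $T_i=0$.

**Proposition 5** (The threshold is necessary). *If a sequence of designs and estimators is optimal at a regular literature $P$, then for every $\kappa>0$,*
$$\frac1B\,E_P\sum_iT_i\,\mathbf 1\big\{\big||Z_i|-b\big|<\kappa\big\}\longrightarrow1.$$

In particular, an optimal project spends a vanishing share of its budget on replications that end significant at the 5% level. The statement weights replications by their size. Many small replications may still be significant, but most of the data come from replications ending with a two-sided $p$-value near 0.19.

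## III. Applications

### *A. Coverage of Published Confidence Intervals*

Vu (2022) finds that coverage, unlike the replication rate, responds when journals publish more null results. He computes it from a parametric model. The sign rule measures it directly.

Let $P$ now describe all published findings, significant or not. The signed distances of the true effect from the two ends of the published interval are
$$\mu^{(1)}=\mu-\frac{|X|}\Sigma+1.96,\qquad\mu^{(2)}=\frac{|X|}\Sigma+1.96-\mu.$$
The observable processes
$$Y^{(1)}(t)=Y(t)-\Big(\frac{|X|}\Sigma-1.96\Big)t,\qquad Y^{(2)}(t)=\Big(\frac{|X|}\Sigma+1.96\Big)t-Y(t)$$
are Brownian motions with these drifts. Apply the sign rule to each, and collect data until both have stopped. The *coverage score* is $(\xi^{(1)}+\xi^{(2)})/2$.

**Proposition 6** (Coverage). *Without a cap, the coverage score has mean one if the true effect is strictly inside the published interval and zero if it is strictly outside. Suppose also that $(O,\mu^{(1)})$ and $(O,\mu^{(2)})$ are regular, with densities $\lambda_1$ and $\lambda_2$ at zero. Then Proposition 4 holds for estimating coverage, with $\lambda=\lambda_1+\lambda_2$ and the average coverage score as the estimator.*

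### *B. Calibrated Literatures and Exact Nulls*

Proposition 3 also applies to literatures that are not regular. Vu (2022) fits independent gamma distributions to $|\Theta|$ and $\Sigma$. The shape parameter for $|\Theta|$ is $\alpha=1.426$ in economics and $\alpha=0.906$ in psychology. The density of $\mu$ is then $O(|u|^{\alpha-1})$ near zero, and selection changes this bound only by a constant factor. With $K=B/4$, inequality (3) gives an error of $O(B^{-1/2})$ in economics and $O(B^{-0.453})$ in psychology.

Some effects may be exactly zero. With $K=\sqrt B$, inequality (3) shows that $\hat\psi$ is consistent for every literature. Its error is $O(B^{-1/4})$ if the nonzero effects have a bounded density near zero. Since nulls count as one half, the share with $\mu>0$ lies between $2\psi-1$ and $\psi$. I make no optimality claim for the literatures in this subsection.

## IV. Conclusion

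The difficulty of reading a replication rate begins with the way sample sizes are chosen. In the normal model, stopping at an absolute $t$-ratio of 1.307 yields unbiased measures of sign errors and coverage for nonzero effects and effects off the interval endpoints, respectively. No model of publication bias is needed. At regular literatures, no design is asymptotically more accurate.

The rule measures a literature and is not meant to deliver a verdict on each finding. It occasionally calls for a very large replication, and the asymptotic constant is approached slowly, so Proposition 3 is the relevant guarantee for small projects. Estimated variances, discrete monitoring, and the best design in the presence of exact nulls remain to be studied.

## Appendix

Throughout, $C$ denotes an absolute constant that may change between occurrences.

## A. Properties of the Boundary Functions

Define $D^*(z)=\max_{0\le\gamma\le1}\gamma D(\gamma|z|)$.

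**Lemma 1** (Properties of $w$ and $D$).

1. *$D$ is odd and positive on $(0,\infty)$, with unique maximum $D(b)=1/b$. For $z\ne0$, $|D(z)|\le C/|z|$ and $|D(z)-1/z|\le C/|z|^3$.*
2. *$\int_{-b}^bw(z)\,dz=A$ and $E\,w_+(N)=2/(b\sqrt{2\pi})$.*
3. *For $\varepsilon,t>0$ and $\gamma=(1+t\varepsilon^2)^{-1/2}$,*
$$E\Big[\frac1\varepsilon D\Big(\frac{z+N}{\varepsilon\sqrt t}\Big)\Big]=\sqrt t\,\gamma D(\gamma z).$$
4. *$D^*\le1/b$. For each $\kappa>0$, the supremum of $D^*$ over $\{z:||z|-b|\ge\kappa\}$ is less than $1/b$.*

*Proof of 1.* We have $w'(z)=-\int_0^ze^{v^2/2}dv$, so $w$ decreases strictly from $1$ to $-\infty$ on $[0,\infty)$. Also $D'=1-zD=e^{-z^2/2}w$. This locates the maximum and gives its value. The bounds follow from continuity and the standard expansion $D(z)=1/z+O(z^{-3})$. $\square$

*Proof of 2.* Integrating $w=e^{z^2/2}+zw'$ by parts gives $\int_0^bw=A-\int_0^bw$. Next, $E\,w_+(N)=(2\pi)^{-1/2}\int_{-b}^bD'=2D(b)/\sqrt{2\pi}$. $\square$

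*Proof of 3.* The function $\int_0^\infty\sin(z\omega)e^{-\omega^2/2}d\omega$ solves $D'=1-zD$ and vanishes at zero, so it equals $D$. Hence
$$\varepsilon^{-1}D(u/\varepsilon)=\int_0^\infty\sin(u\omega)e^{-\varepsilon^2\omega^2/2}d\omega.$$
Averaging over $u=(z+N)/\sqrt t$ replaces $u$ by $z/\sqrt t$ and $\varepsilon^2$ by $\varepsilon^2+1/t$. $\square$

*Proof of 4.* The first claim follows from part 1. If $\gamma_jD(\gamma_j|z_j|)\to1/b$, then $\gamma_j\to1$ and $D(\gamma_j|z_j|)\to1/b$. By part 1, $|z_j|\to b$. $\square$

The lower bound uses a smoothed version of $1/u$. For large $B$, set
$$L=\log B,\qquad r=L^{-1},\qquad\rho=L^{-5},\qquad\varepsilon=L/\sqrt B,$$
$$s(u)=\frac1\varepsilon D\Big(\frac u\varepsilon\Big)-\frac1\rho D\Big(\frac u\rho\Big).$$
The function $s$ is odd. Its two terms have the same sign and $\varepsilon<\rho$, so Lemma 1.1 gives
$$|s(u)|\le C\min\Big\{\frac1\varepsilon,\frac1{|u|},\frac{\rho^2}{|u|^3}\Big\},\qquad\int_0^\infty u|s(u)|\,du\le C\rho,\tag{4}$$
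$$\int_0^rs(u)\,du=\int_{r/\rho}^{r/\varepsilon}D(z)\,dz=(1+o(1))\frac L2.\tag{5}$$

**Lemma 2** (Information in one replication). *Let $\ell(u)=e^{uy-u^2t/2}$ and*
$$m(t,y)=\frac{\int_{-r}^rs(u)\ell(u)\,du}{\int_{-r}^r\ell(u)\,du}.$$
*As $B\to\infty$, uniformly over $t\ge1$ and $y\in\mathbb R$,*
$$|m(t,y)|\le\sqrt t\,\big(D^*(y/\sqrt t)+o(1)\big).$$

*Proof.* By symmetry, take $y\ge0$.

*Case 1: $t\ge L^3$ and $y\le rt/2$.* The function $\ell$ is proportional to the normal density with mean $y/t$ and variance $1/t$. By Lemma 1.3, each of the two terms of $s$ has mean in $[0,\sqrt tD^*(y/\sqrt t)]$ under this distribution. The mean of their difference is therefore at most $\sqrt tD^*(y/\sqrt t)$ in absolute value. The distribution puts mass at most $2e^{-L/8}$ outside $[-r,r]$, where $|s|\le CL^{-7}$. Thus
$$|m(t,y)|\le\frac{\sqrt tD^*(y/\sqrt t)+CL^{-7}}{1-2e^{-L/8}}.$$
The claim follows because $D^*$ is bounded.

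*Case 2: $t<L^3$ or $y>rt/2$.* For $u\ge0$ we have $0\le\ell(u)-\ell(-u)\le\min(1,2uy)\ell(u)$. Since $s$ is odd,
$$|m(t,y)|\le\frac{\int_0^r|s(u)|\min(1,2uy)\ell(u)\,du}{\int_0^r\ell(u)\,du}.$$
Put $a=L^{-2}$. By (4), the range $u\ge a$ contributes at most $C\rho^2/a^3=CL^{-4}$. For $u\in[0,a]$ and $v\in[2a,3a]$, once $L\ge8$,
$$\log\frac{\ell(v)}{\ell(u)}\ge(v-u)(y-2at)\ge\frac{ay}2-1.$$
The last step uses $6a^2t\le1$ when $t<L^3$, and $2at\le y/2$ when $y>rt/2$. Integrating over $v$ gives $\ell(u)\le a^{-1}e^{1-ay/2}\int_0^r\ell$. By (4), the range $u\le a$ then contributes at most
$$C\rho\,a^{-1}ye^{-ay/2}\le C\rho/a^2=C/L.$$
So $|m(t,y)|\le C/L$, which suffices because $t\ge1$. $\square$

## B. Proofs of Propositions

For a regular literature and $r\le r_0$, write
$$k_r(O)=\min_{|u|\le r}f(u\mid O).$$
Then $2rk_r(O)\le1$. By monotone convergence, $E\,k_r(O)\to\lambda$ as $r\downarrow0$.

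**Proof of Proposition 1.** Fix $r\le r_0$ with $r^2\bar t\le1$ and $E\,k_r(O)>0$. In this proof $r$ does not vary with $B$. Let $h$ be odd, supported on $[-r,r]$, and bounded by one in absolute value. Form $Q$ by adding $\delta k_r(O)h(u)$ to the conditional density of $\mu$. Then $|dQ/dP-1|\le\delta$, the distribution of records is unchanged, and
$$\psi(Q)-\psi(P)=\delta\,E\,k_r(O)\int_0^rh.$$
Suppose the two distributions of the data are within total variation distance $v<1$. Le Cam's two-point bound then gives
$$\mathcal R_B(\delta)\ge|\psi(Q)-\psi(P)|\sqrt{(1-v)/8}.$$
To bound $v$, condition on $U$ and the records. Under a power rule the sample sizes are then fixed, and the final $t$-ratios are independent and sufficient.

*Part (a).* Let $q$ be an even integer within one of $\log B$. Set $h(r\cos\vartheta)=\operatorname{sign}(\sin q\vartheta)$ for $0<\vartheta<\pi$, which defines an odd function. The Fourier series of $\operatorname{sign}(\sin q\vartheta)$ has no frequency below $q$, so $\int h(u)u^jdu=0$ for $j\le q-2$. Summing over the intervals on which $h$ is constant gives $|\int_0^rh|=r\tan(\pi/(2q))$. The two targets therefore differ by order $1/\log B$.

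The conditional density of $Z_i$ changes by
$$\delta k_r(O_i)\,\phi(z)\int h(u)e^{u\sqrt{T_i}z-u^2T_i/2}du.$$
Expand the exponential in Hermite polynomials and apply the Cauchy–Schwarz inequality. The $L^1$ norm of the change is at most
$$k_r(O_i)\Big(\sum_{j\ge q-1}\frac{T_i^j}{j!}\Big(\int h(u)u^jdu\Big)^2\Big)^{1/2}\le\Big(\sum_{j\ge q-1}\frac1{j!}\Big)^{1/2}=o(1/B).$$
At most $B$ findings are replicated, so $v\to0$.

*Part (b).* Let $h(u)=\operatorname{sign}(u)\mathbf 1\{|u|\le a\}$ with $a=(r/B)^{1/3}$. Then $Q$ reflects conditional mass $\delta k_r(O)a\le a/(2r)$ from $[-a,0]$ to $[0,a]$. At sample size $T_i$, the Kullback–Leibler divergence between drifts $-u$ and $u$ is $2u^2T_i$. By joint convexity, replication $i$ contributes divergence at most $a^3T_i/r$. The total is at most one, so Pinsker's inequality gives $v\le1/\sqrt2$. The targets differ by $\delta a\,E\,k_r(O)$, which has order $B^{-1/3}$. $\square$

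**Proof of Proposition 3.** The treatment of the budget follows the exchangeability argument of Pathak (1976). Let $(T_i,\xi_i)$ be the independent outcomes that the capped rule would give on an unlimited list of findings. Then $M=\max\{j:T_1+\dots+T_j\le B\}\ge3$. The event $\{M=j\}$ is symmetric in the first $j$ findings, so these are exchangeable given that event. It follows that the average score $\bar\xi$ satisfies
$$E\bar\xi=E\xi_1,\qquad E\bar\xi^2=E[\xi_1\xi_2]+E\Big[\frac{(\xi_1-\xi_2)^2}{2M}\Big].$$
Since $E[\xi_1\xi_2]=(E\xi_1)^2$, the last term is $\operatorname{Var}\bar\xi$. By exchangeability it is also the expectation of the sample variance divided by $M$. This proves the claim about standard errors.

Let $M'=\max\{j:T_3+\dots+T_{j+2}\le B-2K\}$. Then $1\le M'\le M$, and $M'$ is independent of $(\xi_1,\xi_2)$. The same symmetry and Proposition 2 give
$$\tau\ge ET_3=E\Big[\frac{T_3+\dots+T_{M'+2}}{M'}\Big]\ge(B-3K)\,E\Big[\frac1{M'}\Big].$$
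Therefore
$$\operatorname{Var}\bar\xi\le\frac{\tau\operatorname{Var}\xi_1}{B-3K}.\tag{6}$$
Proposition 2 gives $(E\xi_1^2)^{1/2}\le1+b\sqrt\tau/A$. This yields the first term in (3).

For the bias, let $G$ be independent of $N$ with distribution function $(1+g)/2$. It is symmetric and $|G|\le b$. For $x>0$, Chebyshev's inequality gives
$$1-\Gamma(x)=\Pr(|G+N|>x)\le\min\{1,3/x^2\}.$$
Since $\Gamma$ is odd and $E\hat\psi-\psi=\frac12E[\Gamma(\mu\sqrt K)-\operatorname{sign}\mu]$, this yields the second term. $\square$

The remaining proofs need the likelihood of an arbitrary design. Formally, the data are the $\sigma$-field of events $H$ such that $H\cap\{T_i\le t_i\text{ for all }i\}\in\mathcal F_{\mathbf t}$ for every $\mathbf t$.

**Lemma 3** (Likelihood of a design). *Let $\ell_i(u)=\exp(uY_i(T_i)-u^2T_i/2)$. Under a literature $Q$, the data have density*
$$\prod_i\int\ell_i(u)\,Q(du\mid O_i)$$
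*relative to the literature with the same records and all effects zero. Given the data, the $\mu_i$ are independent, with distributions proportional to $\ell_i(u)Q(du\mid O_i)$.*

*Proof.* Fix the records and effects. Round each $T_i$ up to a multiple of $2^{-j}$, and call the resulting vector $\mathbf T^j$. It takes finitely many values. For a data event $H$, each set $H\cap\{\mathbf T^j=\mathbf t\}$ belongs to $\mathcal F_{\mathbf t}$. Applying the fixed-time likelihood ratio to each set and summing gives
$$\Pr\nolimits_{\mu_1,\dots,\mu_n}(H)=E_0\Big[\mathbf 1_H\prod_i\exp\big(\mu_iY_i(T_i^j)-\mu_i^2T_i^j/2\big)\Big].$$
The integrand is dominated by $\prod_i\exp(|\mu_i|\max_{t\le B+1}|Y_i(t)|)$, which is integrable. Letting $j\to\infty$ shows that the likelihood ratio is $\prod_i\ell_i(\mu_i)$. Integration over the effects and Bayes' rule give the two claims. $\square$

**Proof of Proposition 4.** *Upper bound.* By dominated convergence, the marginal density of $\mu$ under $P$ is continuous near zero, with value $\lambda$. Hence
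$$E_P\min\{A/|\mu|,2\sqrt K\}=(1+o(1))A\lambda\log K,\qquad E_P\min\{1,3/(K\mu^2)\}=O(K^{-1/2}).$$
Under each nearby $Q$, these expectations grow by a factor of at most $1+\delta$. Take $K=B/\log B$ in (3). The first term is at most $(1+\delta+o(1))\,b\lambda\log B/(2\sqrt B)$. The second is $O(\sqrt{\log B/B})$, which is of smaller order.

*Lower bound, Step 1: a family of literatures.* Take $L$, $r$ and $s$ as defined before (4), and write $k=k_r$. Fix $c\ge2$. For $|\eta|\le c$, let $Q_\eta$ agree with $P$ except that its conditional density on $[-r,r]$ is
$$f_\eta(u\mid O)=f(u\mid O)+\frac{\eta}{\sqrt B}\,k(O)s(u).$$
The added term integrates to zero. By (4), $|\eta s|/\sqrt B\le Cc/L\to0$. Thus, for large $B$, each $Q_\eta$ is a literature with $|dQ_\eta/dP-1|\le\delta$. By (5),
$$\psi(Q_\eta)=\psi(P)+\eta\dot\psi,\qquad\dot\psi=(1+o(1))\frac{\lambda L}{2\sqrt B}.$$

*Step 2: the information in any design.* By Lemma 3, the derivative of the log-likelihood with respect to $\eta$ is $\sum_i\Lambda_i$, where
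$$\Lambda_i=\frac{k(O_i)\int_{-r}^rs\,\ell_i}{\sqrt B\int\ell_i(u)\,Q_\eta(du\mid O_i)}=E_\eta[\zeta_i\mid\text{data}],\qquad\zeta_i=\frac{k(O_i)s(\mu_i)\mathbf 1\{|\mu_i|\le r\}}{\sqrt B\,f_\eta(\mu_i\mid O_i)}.$$
The $\zeta_i$ are bounded and independent, with mean zero. By Lemma 3 they are also independent given the data. For $i\ne j$, therefore,
$$E_\eta[\Lambda_i\Lambda_j]=E_\eta[\zeta_i\zeta_j]=0.$$
The Fisher information is thus $I(\eta)=\sum_iE_\eta\Lambda_i^2$, however the design moves between findings.

If $T_i=0$, then $\Lambda_i=0$ because $s$ is odd. Otherwise $T_i\ge1$. Since $f_\eta\ge(1-o(1))k$ on $[-r,r]$, Lemma 2 gives
$$|\Lambda_i|\le(1+o(1))\frac{|m(T_i,Y_i(T_i))|}{\sqrt B}\le\sqrt{\frac{T_i}B}\,\big(D^*(Z_i)+o(1)\big).\tag{7}$$
The error terms are uniform over designs, outcomes, and $|\eta|\le c$. Define
$$\Delta=\frac1{b^2}-\frac1B\sum_iT_iD^*(Z_i)^2,\qquad d(\eta)=E_\eta\Delta.$$
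The budget constraint and Lemma 1.4 imply $0\le\Delta\le b^{-2}$. Squaring and summing (7) gives
$$I(\eta)\le b^{-2}-d(\eta)+o(1).\tag{8}$$

*Step 3: from information to error.* Give $\eta$ the prior density $\nu(\eta)=c^{-1}\cos^2(\pi\eta/(2c))$ on $[-c,c]$. It is smooth, vanishes at the endpoints, and has $\int(\nu')^2/\nu=\pi^2/c^2$. The likelihood is a positive polynomial in $\eta$, and its logarithmic derivative is bounded with mean zero. The van Trees inequality (Gill and Levit 1995) therefore applies. It states that
$$\int E_\eta\big[(\hat\psi-\psi(Q_\eta))^2\big]\nu(\eta)\,d\eta\ \ge\ \frac{\dot\psi^2}{\int I\nu+\pi^2/c^2}.$$
Combining this with (8),
$$\frac B{L^2}\,\mathcal R_B(\delta)^2\ \ge\ \frac{(1+o(1))\,\lambda^2/4}{b^{-2}-\int d(\eta)\nu(\eta)\,d\eta+\pi^2/c^2+o(1)}.\tag{9}$$
Use $d\ge0$, let $B\to\infty$, and then let $c\to\infty$. $\square$

**Proof of Proposition 5.** The argument widens the prior, as in Blyth (1951). Inequality (9) holds for each $\delta$ once $B$ is large, and its right side does not depend on $\delta$. Optimality therefore implies
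$$\limsup_{B\to\infty}\int d(\eta)\nu(\eta)\,d\eta\le\frac{\pi^2}{c^2}.$$
Since $\nu\ge1/(2c)$ on $[-1,1]$ and $d\ge0$, it follows that $\limsup_B\int_{-1}^1d(\eta)\,d\eta\le2\pi^2/c$. The function $d$ does not depend on $c$, so this integral tends to zero.

By the Cauchy–Schwarz inequality and (8), for large $B$ and $|\eta|\le1$,
$$|d'(\eta)|=\Big|E_\eta\Big[\Delta\sum_i\Lambda_i\Big]\Big|\le b^{-2}\sqrt{I(\eta)}\le1.$$
Nonnegative functions with a common Lipschitz constant and vanishing integrals tend to zero pointwise. Hence $E_P\Delta=d(0)\to0$. Finally,
$$\Delta=\frac1{b^2}\Big(1-\sum_i\frac{T_i}B\Big)+\sum_i\frac{T_i}B\Big(\frac1{b^2}-D^*(Z_i)^2\Big).$$
Both terms are nonnegative. The first shows that the expected unspent share of the budget vanishes. By Lemma 1.4, the second shows the same for the share spent on replications with $||Z_i|-b|\ge\kappa$. $\square$

**Proof of Proposition 6.** Away from the endpoints, the coverage indicator equals $(\operatorname{sign}\mu^{(1)}+\operatorname{sign}\mu^{(2)})/2$. Unbiasedness follows from Proposition 2.

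For the upper bound, let $T$ and $T'$ be the larger and smaller of the two capped stopping times. The replication costs $T$. By Proposition 2, uniformly over nearby literatures,
$$ET\le\tau:=(1+\delta+o(1))A(\lambda_1+\lambda_2)\log K.$$
Because $\mu^{(1)}+\mu^{(2)}=3.92$, one of the drifts is at least 1.96. Hence $ET'\le1+A/1.96$. The coverage score is bounded in absolute value by $1+(b/(2A))(\sqrt T+\sqrt{T'})$, so its standard deviation is at most $b\sqrt\tau/(2A)+O(1)$. Its bias is $O(K^{-1/2})$. The proof of (6) applies to any independent, identically distributed pairs of costs and scores with costs in $[1,K]$. With $K=B/\log B$, it gives the stated upper bound.

For the lower bound, define $k^{(j)}$ from the conditional density of $\mu^{(j)}$ as before. For each $j$, add $\eta k^{(j)}(O)s(\mu^{(j)})/\sqrt B$ to the conditional density on the interval $|\mu^{(j)}|\le r$. The two intervals are disjoint for large $B$. By (5), the derivative of coverage with respect to $\eta$ is $(1+o(1))(\lambda_1+\lambda_2)L/(2\sqrt B)$.

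As a function of $\mu^{(j)}=u$, the likelihood is proportional to $\exp(uY^{(j)}(T)-u^2T/2)$. The numerator of $\Lambda_i$ is now a sum over the two intervals, and its denominator is bounded below by the corresponding sum. Lemma 2 therefore gives
$$|\Lambda_i|\le\frac{1+o(1)}{\sqrt B}\max_{j=1,2}\big|m(T_i,Y_i^{(j)}(T_i))\big|\le\sqrt{\frac{T_i}B}\Big(\frac1b+o(1)\Big).$$
Thus $I(\eta)\le b^{-2}+o(1)$, and Step 3 of the proof of Proposition 4 completes the argument. $\square$
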